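# Almost Strong Consistency in the Worst Case: Tight Replica Bounds for Deterministic One-Round-Trip Single-Writer Registers

Claude

*Autonomous unpublished manuscript*

## Abstract

A register with $R\ge2$ readers that tolerates $f\ge1$ replica crashes needs more than $f(R+2)$ replicas if it is atomic and all its operations take one round-trip. Wei, Huang, Cao and Lu proposed *almost strong consistency* instead: every read returns one of the last two versions, and stale reads are rare. Their second guarantee rests on a stochastic model. We determine what it costs to have this guarantee in every execution.

We consider deterministic single-writer emulations with one-round-trip operations, in an asynchronous system whose replicas do not communicate with each other. Keeping the proportion of stale reads at most $\varepsilon$ takes $\Theta(f\ln(1+\varepsilon R)/\varepsilon)$ replicas for all $0<\varepsilon\le1/2$. When $\varepsilon R\to\infty$ and $\varepsilon$ is bounded away from 1, the optimal number is
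$$(1+o(1))\,f\,\frac{\ln(\varepsilon R)}{\ln\frac1{1-\varepsilon}}.$$
The upper bound is a 2-atomic algorithm whose analysis uses a veto rule from voting theory. In the same limit, at least $2-o(1)$ times as many replicas are needed to remain atomic while allowing a proportion $\varepsilon$ of the reads to take extra round-trips.

## 1 Introduction

Replicated storage systems trade consistency against latency. The ABD emulation of an atomic register [2] spends two round-trips on a read. Dutta et al. [4] showed that one round-trip per operation is possible exactly when $n>f(R+2)$. Here $n$ is the number of replicas, $f\ge1$ of which may crash, and there are $R\ge2$ readers and one writer. Each additional reader thus costs $f$ replicas.

Wei et al. [12] proposed *almost strong consistency* to avoid this cost. Their 2AM algorithm takes one round-trip per operation and is 2-atomic. It violates atomicity only through *old-new inversions*, in which a read returns an older value than an earlier read did. They estimate that inversions are rare under Poisson arrivals and exponential delays, and they measure proportions of order $10^{-4}$ or less.

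These two guarantees differ in strength. The bound of two versions holds in every execution, but rarity does not. If the writer of 2AM stalls after reaching one replica, a single read can return the new value and arbitrarily many later reads can miss it. We ask whether another algorithm can bound the proportion of inversions by $\varepsilon$ with no assumption on the network or the workload.

Throughout the paper, write
$$g=\frac1{1-\varepsilon},\qquad \gamma=g-1,\qquad \alpha=\ln g,$$
so that $\varepsilon\le\alpha\le\gamma$. We prove three results for deterministic single-writer emulations in the model of [4].

First, for $\varepsilon R\ge1$ we give a 2-atomic algorithm with one-round-trip operations that uses
$$f\left(\frac{\ln(\varepsilon R)}{\alpha}+O\Big(\frac{\sqrt{1+\ln(\varepsilon R)}}{\varepsilon}\Big)\right)$$
replicas. In every finite execution, at most a proportion $\varepsilon$ of its reads are stale (Theorems 1 and 2). For fixed $\varepsilon$, it therefore supports exponentially many readers in $n/f$. To our knowledge, the only earlier way to obtain such a guarantee was full atomicity, which supports linearly many.

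Second, every one-round-trip emulation with this guarantee needs more than $f(2+\ln(1+\varepsilon R)/\alpha)$ replicas (Theorem 3). This holds even if the guarantee is required only in the long run and 2-atomicity is dropped. The bound matches the leading term of the algorithm, and it tends to the threshold of [4] as $\varepsilon\to0$.

Third, we consider the opposite compromise, which keeps atomicity and one-round-trip writes but lets a proportion $\varepsilon$ of the reads be slow. This needs more than $2f\ln(1+\varepsilon R/2)/\alpha$ replicas (Theorem 4). For fixed $\varepsilon$ and large $R$, occasional stale reads are thus cheaper in replicas than equally frequent slow reads.

Section 2 defines the model and the violation rate. Section 3 presents the algorithm, and Section 4 bounds its violations. Section 5 proves the lower bounds and compares them with the algorithm. Section 6 discusses related work, and Section 7 concludes.

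## 2 Almost Strong Consistency in the Worst Case

### 2.1 System Model

The system has one writer, readers $1,\dots,R$ with $R\ge2$, and $n>2f$ replicas with $f\ge1$. Processes are deterministic and asynchronous. Channels are reliable but may reorder messages. Any clients and up to $f$ replicas may crash.

All communication takes the form of *round-trips*. A client sends a request to every replica. A replica that receives a request may change its state, and it replies at once. The client proceeds when it has $n-f$ replies to that round-trip.

An operation is *fast* if it returns at the end of its first round-trip, and *slow* if it starts a second one. An emulation is fast if all its operations are. Each client runs one operation at a time, and every operation of a correct client must terminate.

The $u$-th write has *version* $u$, and the initial value has version 0. We take written values to be distinct, so that each read returns a version. A read may return only version 0 or the version of a write that has already been invoked. An operation *precedes* another if it returns before the other is invoked.

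### 2.2 Bounded Staleness and the Violation Rate

**Definition 1** ([1, 12]). An emulation is **2-atomic** if, in every execution, the completed operations and possibly the pending write can be arranged in a sequence that respects precedence, and in which each read returns one of the last two writes before it. The initial value counts as a write at the start of the sequence.

**Definition 2.** A completed read is **stale** if some operation that precedes it wrote or returned a larger version than the read returns.

An atomic emulation has no stale reads. In 2AM, and in our algorithm, the stale reads are exactly the later reads of the old-new inversions counted in [12].

**Definition 3.** Let $s(N)$ be the largest number of stale reads in a finite execution in which $N$ reads are invoked. The **violation rate** of the emulation is $\limsup_{N\to\infty}s(N)/N$. The **slow rate** is defined in the same way from slow reads.

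The lower bounds use this long-run definition. The algorithm satisfies the stronger condition $s(N)\le\varepsilon N$ for every $N$.

## 3 Achieving a Bounded Violation Rate

In this section we present the BIR (Bounded Inversion Rate) algorithm and prove that it is 2-atomic. In Sections 3 and 4 we assume $0<\varepsilon<1$ and $\varepsilon R\ge1$, put $\Lambda=1+\ln(\varepsilon R)$, and require
$$n\ \ge\ f\left(\frac{\ln(\varepsilon R)}{\alpha}+\frac{6\sqrt\Lambda}{\varepsilon}+5\right).\tag{3.1}$$

### 3.1 The BIR Algorithm

A read that returns a partly written value exposes later reads to inversions. BIR takes this risk only when it has evidence of enough other reads to keep the proportion of inversions small.

The decision is organized in *levels*. Each level requires $f$ fewer up-to-date replies than the previous one, and evidence of roughly $g$ times as many reads. After one read has passed level $\ell$, later reads that see the same latest version have enough up-to-date replies for level $\ell+1$. They may lack the evidence, but every stale read adds to it. The main difficulty is to make this work when the stale reads are concurrent and reach the replicas in different orders.

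*Parameters.* Let $h=\lceil4\sqrt\Lambda/\varepsilon\rceil$. Starting from $c_0=\lambda_0=0$, define
$$
\begin{aligned}
d_\ell&=c_\ell-2f\lambda_\ell, & K_\ell&=\lfloor\gamma d_\ell\rfloor+1,\\
c_{\ell+1}&=c_\ell-f\lambda_\ell+K_\ell, & \lambda_{\ell+1}&=\lambda_\ell+\frac{K_\ell}{hf}.
\end{aligned}\tag{3.2}
$$
Let $L$ be the first index with $d_L\ge(1-\varepsilon)R$, and let $a_\ell=n-(h+\ell+1)f$. The calculation in Appendix A gives the following.

**Lemma 1.** *All $d_\ell$ and $\lambda_\ell$ are nonnegative, $L$ is finite, and $a_\ell>f$ for $0\le\ell\le L$.*

*State.* For each version the writer creates one record $(\mathit{ver},\mathit{val},\mathit{prev},\mathit{base})$. Here $\mathit{prev}$ is the value of the previous version. Readers number their reads $1,2,\dots$, and $\mathit{base}[p]$ is the largest read number of reader $p$ that the writer has learned. This vector prevents a read from being charged to two writes in the analysis.

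A replica keeps a record and two vectors. The entry $\mathit{seen}[p]$ is the largest read number it has received from $p$. The vector $\mathit{before}$ is the value that $\mathit{seen}$ had when the replica adopted its current record.

**Algorithm 1.** The BIR algorithm.

```
Initially every process has rec = (0, initial value, ⊥, zero vector),
and all counters and vectors are zero.

procedure WRITE(value)                               ▷ the writer
    rec ← (rec.ver + 1, value, rec.val, base)
    send rec to all replicas; wait for n − f replies
    base ← coordinatewise maximum of base and the received seen vectors

procedure READ()                                     ▷ reader p
    j ← j + 1
    send (rec, p, j) to all replicas; wait for n − f replies
    rec ← the received record with the largest version
    if the read passes some level ℓ ∈ {0, …, L} then return rec.val
    else return rec.prev

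procedure UPON(request carrying record x)            ▷ each replica
    if x.ver > rec.ver then { before ← seen; rec ← x }
    if the request is read j of reader p then seen[p] ← max(seen[p], j)
    reply (rec, seen, before)
```

It remains to say when a read passes a level. Let $Q$ be the set of $n-f$ replicas whose replies it collects. Its *top version* is the largest version in these replies, and $H\subseteq Q$ is the set of replicas that report that version. Let $e_s$ be the vector $\mathit{before}$ received from $s$ if $s\in H$, and the vector $\mathit{seen}$ received from $s$ if $s\in Q\setminus H$.

**Definition 4.** Suppose that $|H|\ge a_\ell$. For each reader $p$, let $\theta[p]$ be the larger of two numbers:

- the entry $\mathit{base}[p]$ in the record of the top version;
- the $a_\ell$-th smallest of the values $e_s[p]$, $s\in H$, counted with multiplicity.

For $S\subseteq Q$, put
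$$N(S)=\{p:\ e_s[p]>\theta[p]\text{ for some }s\in S\}.$$
The read **passes level** $\ell$ if $|H|\ge a_\ell$ and
$$|N(S)|\ \ge\ c_\ell-\lambda_\ell\,(n-|S|)\qquad\text{for all }S\subseteq Q.\tag{3.3}$$

Condition (3.3) asks for evidence that degrades slowly as replicas are removed. It is vacuous at level 0, so a read passes level 0 exactly when $|Q\setminus H|\le hf$.

One maximum-flow computation checks (3.3). Join a source to each $s\in Q$ with capacity $\lambda_\ell$, each $s$ to the readers in $N(\{s\})$ with infinite capacity, and each reader to a sink with capacity 1. The minimum cut is $\min_S(|N(S)|+\lambda_\ell|Q\setminus S|)$, and (3.3) says that it is at least $c_\ell-f\lambda_\ell$. Each message carries two values and $O(R)$ counters.

### 3.2 Correctness Proof of the BIR Algorithm

**Lemma 2.** *A read invoked after write $u$ has returned obtains a version of at least $u$.*

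*Proof.* Versions at replicas never decrease, so at least $n-2f$ of the read's replies have version at least $u$. If the top version exceeds $u$, both possible return values have version at least $u$. Otherwise $|H|\ge n-2f\ge a_0$, so the read passes level 0 and returns $u$. ∎

**Theorem 1.** *BIR is a fast, 2-atomic emulation.*

*Proof.* Every operation takes one round-trip. Lemma 2 says that the register is regular [9], and 2-atomicity follows as it does for 2AM.

Place write $u$ at the first moment at which either it returns or a read returns $u$. Drop it if there is no such moment. Place a read that returns $u$ at its invocation or immediately after write $u$, whichever is later. Every operation is placed within its own interval, so precedence is respected.

Suppose that write $u+2$ is placed before a read that returns $u$. That read is then placed at its invocation. Hence write $u+1$ returned before the read was invoked, which contradicts Lemma 2. ∎

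## 4 Bounding the Atomicity Violations

In this section we bound the proportion of stale reads in BIR. We first prove a combinatorial lemma that handles concurrent reads, and then count the stale reads one write at a time.

### 4.1 A Veto Lemma for Concurrent Reads

Among $K$ sequential reads, the last one finds traces of all the others. Among $K$ concurrent reads there need not be a last one. If the replicas process them in cyclically shifted orders, each read finds only about $K/2$ traces at an average replica. The next lemma shows that some read nevertheless finds nearly all of them, in the robust sense of (3.3).

The lemma is a version, for incomplete rankings, of Moulin's theorem that the proportional veto core is nonempty [10]. Its proof uses the *veto by consumption* rule of Ianovski and Kondratev [8].

Say that a list *shows $y$ to $x$* if $y$ occurs in it and $x$ does not occur strictly before $y$.

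**Lemma 3.** *Let $X$ be a set of $K\ge1$ items. Consider $n$ lists, each consisting of distinct items of $X$, such that every item occurs in at least $z\ge1$ lists. Then there is an $x\in X$ such that, for every set $S$ of lists, at least $K-\frac Kz(n-|S|)$ items are shown to $x$ by some list in $S$.*

*Proof.* Give each item mass 1. Each list consumes its first unexhausted item at unit speed, and is idle if it has none. While any item remains, at least $z$ lists are active. The process therefore ends by time $K/z$, and no list consumes more than $K/z$.

Let $x$ be an item exhausted at the final moment. No list moves past $x$ before that moment, so a list consumes only items that it shows to $x$. An item that no list in $S$ shows to $x$ is thus consumed entirely by the other $n-|S|$ lists. There are at most $\frac Kz(n-|S|)$ such items. ∎

### 4.2 The Proportion of Stale Reads

Call a read *$u$-early at $s$* if replica $s$ processes its request and replies with a version below $u$. Two facts follow directly from Algorithm 1.

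**(F1)** Let $r$ be a read with top version $u$, and let $s\in Q$. Then $e_s[p]$ is the largest number of a read of $p$ that is $u$-early at $s$ and that $s$ processed no later than $r$. It is 0 if there is no such read. If $s\in H$, all reads that are ever $u$-early at $s$ were processed before $r$.

**(F2)** Once a reader has completed a read with top version at least $u$, none of its later reads is $u$-early anywhere. This is because its later requests carry a version of at least $u$.

**Theorem 2.** *Let $0<\varepsilon<1$ and $\varepsilon R\ge1$, and let $n$ satisfy (3.1). In every finite execution of BIR in which $N$ reads are invoked, at most $\varepsilon N$ reads are stale.*

*Proof.* Consider a stale read. By Lemma 2, the preceding operation with a larger version $u$ is a read. Write $u-1$ returned before write $u$ was invoked, so by Lemma 2 the stale read returns exactly $u-1$. Call it *$u$-stale*, and let $X_u$ be the set of $u$-stale reads.

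For each invoked write $u$, let $b_u$ be the vector $\mathit{base}$ in its record. If the write returns, let $b_{u+1}$ be the writer's vector $\mathit{base}$ at that time. Otherwise set all entries of $b_{u+1}$ to $\infty$. Write $(p,j)$ for the $j$-th read of reader $p$, and define
$$P_u=\{\text{invoked reads }(p,j):\ b_u[p]<j\le b_{u+1}[p]\}.$$
The vectors $b_u$ are nondecreasing, so the sets $P_u$ are disjoint. It suffices to prove $|X_u|\le\varepsilon|P_u|$ for each $u$.

Fix $u$ with $X_u\ne\emptyset$, and let $r^*$ be the first read to return $u$. Every read in $X_u$ is invoked after $r^*$ returns. If the top version of $r^*$ were $u+1$, write $u$ would precede all these reads, contrary to Lemma 2. So $r^*$ has top version $u$ and passes some level $\ell$. Let $Q^*,H^*,e^*_s,\theta^*,N^*$ be its data at that level.

Each $\theta^*[p]$ is either 0 or the number of a read invoked before $r^*$ returned. Hence
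$$j>\theta^*[p]\ge b_u[p]\qquad\text{for every }(p,j)\in X_u.\tag{4.1}$$

*Step 1: Every $u$-stale read is $u$-early at more than $hf$ replicas, and no reader has two $u$-stale reads.*

Let $x\in X_u$. Since $|H^*|\ge a_\ell>f$, the read $x$ hears from a replica in $H^*$. Its top version is therefore at least $u$. As $x$ returns $u-1$, its top version is exactly $u$ and it passes no level. Failing level 0 means that more than $hf$ of its replies have a version below $u$. The second claim now follows from (F2).

*Step 2: No reader in $N^*(Q^*)$ has a $u$-stale read.*

Let $p\in N^*(Q^*)$, and choose $s\in Q^*$ with $j=e^*_s[p]>\theta^*[p]$. The read $y=(p,j)$ was invoked before $r^*$ returned. By the definition of $\theta^*$, at least $a_\ell>f$ replicas $s'\in H^*$ have $e^*_{s'}[p]<j$. By (F1), $y$ is never $u$-early at any of them.

A $u$-stale read of $p$ would be invoked after $y$ completed. But then $y$ heard from one of these replicas and had top version at least $u$. By (F2), the stale read would be $u$-early nowhere, contrary to Step 1.

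*Step 3: Both $|P_u|$ and $R$ are at least $d_\ell+|X_u|$.*

Let $W$ be the set of $n-f$ replicas whose replies write $u$ collects. If the write does not return, let $W$ be any set of $n-f$ replicas.

If $(p,j)$ is $u$-early at some $s\in W$, then $j\le b_{u+1}[p]$. This is trivial if the write does not return. Otherwise $s$ processed the read before the request of write $u$, and it reported $\mathit{seen}[p]\ge j$ to the writer.

By Step 1, every read in $X_u$ is $u$-early at some replica of $W$. Together with (4.1), this gives $X_u\subseteq P_u$.

Next, each $p\in N^*(Q^*\cap W)$ has $e_s^*[p]>\theta^*[p]\ge b_u[p]$ for some $s\in Q^*\cap W$. By (F1), the read $(p,e^*_s[p])$ is $u$-early at $s$, so it lies in $P_u$. Since $|Q^*\cap W|\ge n-2f$, condition (3.3) gives at least $c_\ell-2f\lambda_\ell=d_\ell$ such readers. By Steps 1 and 2, the reads in $X_u$ belong to $|X_u|$ further readers. Both bounds follow.

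*Step 4: If $\ell<L$, then $|X_u|<K_\ell$.*

Suppose not, and choose $X\subseteq X_u$ of size $K_\ell$. For each replica $s$, list the reads of $X$ that are $u$-early at $s$, in the order in which $s$ processed them. By Step 1, Lemma 3 applies with $z=hf$. Let $x$ be the read that it provides. We show that $x$ passes level $\ell+1$, which contradicts Step 1. Let $Q,H,e_s$ be the data of $x$, whose top version is $u$.

Every replica $s\in Q^*\cap Q$ processed $r^*$ before $x$, so $e_s\ge e_s^*$ coordinatewise by (F1). If moreover $s\in H^*$, then $s\in H$ and $e_s=e_s^*$. As $Q$ omits only $f$ replicas, $|H|\ge a_\ell-f=a_{\ell+1}$. The threshold $\theta$ and the sets $N(S)$ of $x$ at level $\ell+1$ are therefore defined.

For each $p$, at least $a_\ell$ replicas of $H^*$ have $e_s^*[p]\le\theta^*[p]$, and at least $a_{\ell+1}$ of them lie in $H$. Both reads use the vector $b_u$. Hence $\theta[p]\le\theta^*[p]$.

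Now fix $S\subseteq Q$. We find two groups of readers in $N(S)$.

- *Readers counted by $r^*$.* Since $e_s\ge e^*_s$ and $\theta\le\theta^*$, we have $N^*(S\cap Q^*)\subseteq N(S)$. By (3.3), this group has at least $c_\ell-\lambda_\ell(n-|S|+f)$ members.

- *Readers of stale reads.* Suppose that the list of $s\in S$ shows $y=(p,j)$ to $x$. Then $y$ is $u$-early at $s$, and $s$ processed $y$ no later than $x$. Indeed, if $x$ is in the list, this is the order of the list. If it is not, $s$ answered $x$ with version $u$, after all its $u$-early reads. By (F1) and (4.1), $e_s[p]\ge j>\theta^*[p]\ge\theta[p]$, so $p\in N(S)$. By Lemma 3 and Step 1, this group has at least $K_\ell-\frac{K_\ell}{hf}(n-|S|)$ members.

The groups are disjoint by Step 2. Adding their sizes and using (3.2) gives
$$|N(S)|\ \ge\ c_{\ell+1}-\lambda_{\ell+1}(n-|S|).$$
So $x$ passes level $\ell+1$, which is the desired contradiction.

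*Step 5: $|X_u|\le\varepsilon|P_u|$.*

If $\ell<L$, Step 4 gives $|X_u|\le K_\ell-1\le\gamma d_\ell$. If $\ell=L$, Step 3 gives $|X_u|\le R-d_L\le gd_L-d_L=\gamma d_L$. In both cases, Step 3 yields
$$|X_u|\le\gamma\,(|P_u|-|X_u|).$$
The claim follows because $\gamma/(1+\gamma)=\varepsilon$. ∎

## 5 Lower Bounds

In this section we prove two lower bounds with one family of executions. The construction follows the block-by-block indistinguishability argument of Dutta et al. [4]. There, each block uses up one reader. Here, the number of readers used up may grow geometrically. Let $m=\lceil n/f\rceil\ge3$.

**Theorem 3.** *Let $0\le\varepsilon<1$. If a fast emulation has violation rate at most $\varepsilon$, then $m\ge4$ and*
$$R\le g+g^2+\dots+g^{m-3}.$$
*In particular, if $\varepsilon>0$, then $n>f\big(2+\ln(1+\varepsilon R)/\alpha\big)$.*

**Theorem 4.** *Let $0<\varepsilon<1$. If an atomic emulation with fast writes has slow rate at most $\varepsilon$, then $n>2f\ln(1+\varepsilon R/2)/\alpha$.*

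### 5.1 The Executions

Fix an emulation that satisfies the hypotheses of either theorem. Call a read *marked* if it is stale (for Theorem 3) or slow (for Theorem 4). Let $M=\lfloor gR\rfloor+1$, so that $M-R>\varepsilon M$. A finite execution is *quiescent* if it has no crashes, no pending operations and no messages in transit.

**Lemma 4.** *There is a quiescent execution $\sigma$ such that, in every finite crash-free extension of $\sigma$ that invokes $t\le M$ further reads, at most $\varepsilon t$ of these reads are marked.*

*Proof.* Let $\varepsilon'$ be the least fraction above $\varepsilon$ with denominator at most $M$. If the lemma fails, every quiescent execution has a crash-free extension with at least one further read, in which a proportion at least $\varepsilon'$ of the further reads are marked. Completing all operations and delivering all messages makes the extension quiescent, and it removes no mark. Repeating this from the empty execution gives a rate of at least $\varepsilon'$, a contradiction. ∎

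Partition the replicas into blocks $B_1,\dots,B_m$ of size at most $f$. For each $k$, fix an ordered set $Q_k$ of $n-f$ replicas disjoint from $B_k$.

Let $1\le j\le m-1$, let $t\le R$, and let $k_1,\dots,k_t\in\{j,j+1\}$. The execution $E(j;k_1,\dots,k_t)$ extends $\sigma$ as follows.

1. The writer invokes a write of a fixed new value. Its requests are delivered only to $B_1,\dots,B_j$. If $j=m-1$, it receives the replies of $Q_m$ and returns.
2. For $i=1,\dots,t$ in turn, reader $i$ invokes a read. Its first requests are delivered to *all* replicas, and it receives the replies of $Q_{k_i}$ in order. We call $k_i$ the *type* of this read.

All other messages are delayed, including the second requests of slow reads.

What reader $i$ receives depends only on $i$ and its type $k$. The first requests of all readers are determined by $\sigma$. The replicas in $B_1,\dots,B_{k-1}$ have processed the write and then the requests of readers $1,\dots,i$. The replicas in $B_{k+1},\dots,B_m$ have processed only those read requests. Reader $i$ does not hear from $B_k$.

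We may therefore define the *outcome* $o(i,k)$. It is *new* if the read is fast and returns the new value, *old* if it is fast and returns another value, and *slow* otherwise. For $1\le k\le m-1$, let $\tau_k$ be the least $i$ for which $o(i,k)$ is new. Let $\tau_k=R+1$ if there is no such $i$.

**Lemma 5.** $\tau_1=\tau_2=R+1$.

*Proof.* A read of type 1 receives the same replies as it would if the write had not been invoked. Hence $\tau_1=R+1$.

Suppose that $\tau_2\le R$, and run $E(1;1,\dots,1,2)$ with $\tau_2$ reads. The last read returns the new value. Choose a reader $p\ne\tau_2$. Let $p$ finish its pending read, if it has one, and then perform $M-\tau_2$ further reads, exchanging messages only with $Q_1$. These reads terminate, because the other $f$ replicas and all other clients might have crashed.

Reader $p$ and the replicas of $Q_1$ receive the same messages as they would if the write had not been invoked. So none of the further reads returns the new value, and all of them are stale. Under the hypotheses of Theorem 4, this contradicts atomicity. Under those of Theorem 3, it contradicts Lemma 4, since $M-\tau_2\ge M-R>\varepsilon M$. ∎

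### 5.2 Proofs of the Lower Bounds

*Proof of Theorem 3.* Every outcome is new or old. In $E(m-1;m-1)$, a single read follows the completed write. By Lemma 4 it is not stale, so $\tau_{m-1}=1$. With Lemma 5, this gives $m\ge4$.

We claim that
$$\tau_{k-1}\le1+g\,\tau_k\qquad(3\le k\le m-1).\tag{5.1}$$
Put $t=\tau_{k-1}-1\le R$. The claim is clear if $t\le\tau_k$. Otherwise consider $E(k-1;\cdot)$ with $\tau_k$ reads of type $k$ followed by $t-\tau_k$ reads of type $k-1$. Read $\tau_k$ is new. All later reads are old and hence stale. Lemma 4 gives $t-\tau_k\le\varepsilon t$, which is (5.1).

Iterating (5.1) gives $R+1=\tau_2\le1+g+\dots+g^{m-3}$. For $\varepsilon>0$, this says that $R\le(g^{m-3}-1)/\varepsilon$. The bound on $n$ follows from $n>(m-1)f$. ∎

For Theorem 4, the additional observation is that one placement of the write allows two types of reads. The slow reads of both types can be collected in one execution.

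*Proof of Theorem 4.* Set $\tau_m=0$. We first show that, for $2\le k\le m$,
$$o(i,k-1)\text{ is slow whenever }\tau_k<i<\tau_{k-1}.\tag{5.2}$$
The outcome is not new, because $i<\tau_{k-1}$. If $k=m$, it is not old because the write precedes the reads in $E(m-1;\cdot)$. If $k<m$, it is not old because in $E(k-1;\cdot)$ we can give read $\tau_k$ type $k$, so that it returns the new value before read $i$ starts. This proves (5.2).

Let $3\le k\le m$ and $t=\tau_{k-2}-1$. Consider $E(k-2;\cdot)$ with $t$ reads, where read $i$ has type $k-1$ if $i<\tau_{k-1}$ and type $k-2$ otherwise. Apply (5.2) to $k$ and to $k-1$. Every read $i$ with $\tau_k<i\le t$ and $i\ne\tau_{k-1}$ is then slow. Lemma 4 gives $t-\tau_k-1\le\varepsilon t$, that is,
$$\tau_{k-2}+1\le g\,(\tau_k+1)+2.$$

Apply this $J=\lfloor(m-1)/2\rfloor$ times, starting from $k=m$. Since $m-2J\in\{1,2\}$, Lemma 5 gives
$$R+2\le g^J+2\,\frac{g^J-1}{g-1}.$$
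Equivalently, $R+1\le(g^J-1)(2-\varepsilon)/\varepsilon$. Hence $g^J>1+\varepsilon R/2$. The theorem follows from $n>(m-1)f\ge2Jf$. ∎

### 5.3 Consequences and Numerical Examples

Let $n^*(\varepsilon,f,R)$ be the least number of replicas for which some fast emulation has violation rate at most $\varepsilon$.

**Corollary 1.** *The following hold uniformly in $f\ge1$, whether or not 2-atomicity is also required.*

1. *For all $0<\varepsilon\le1/2$ and $R\ge2$, we have $n^*=\Theta\big(f\ln(1+\varepsilon R)/\varepsilon\big)$.*
2. *If $\varepsilon R\to\infty$ and $\varepsilon$ is bounded away from 1, then $n^*=(1+o(1))\,f\ln(\varepsilon R)/\alpha$.*
3. *In the same limit, an atomic emulation with fast writes and slow rate at most $\varepsilon$ needs at least $(2-o(1))\,n^*$ replicas.*

*Proof.* For part 1, we have $\varepsilon\le\alpha\le2\varepsilon$, so Theorem 3 gives the lower bound. If $\varepsilon R\ge1$, Theorems 1 and 2 give the upper bound, because $\Lambda=O(\ln(1+\varepsilon R))$. If $\varepsilon R<1$, then $\ln(1+\varepsilon R)/\varepsilon\ge R\ln2$. In that case we use the fast atomic emulation of [4], which works with $f(R+2)+1$ replicas.

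For parts 2 and 3, the ratio $\alpha/\varepsilon$ is bounded. The last two terms of (3.1) are therefore $o(\ln(\varepsilon R)/\alpha)$. Now compare (3.1) with Theorems 3 and 4. ∎

For example, take $R=10^6$ and $\varepsilon=0.1$. More than $111f$ replicas are necessary and $327f$ are sufficient. Fast atomicity needs more than $10^6f$.

At common replication factors, the conclusion is negative. By Theorem 3, every fast emulation with $n\le3f$ has violation rate 1, even with two readers. This covers the majority systems with three and five replicas measured in [12]. For their system with four replicas, $f=1$ and three readers, the rate is at least $2/3$. At these sizes, no deterministic fast emulation in our model can guarantee the small proportions observed in [12] without assumptions on the environment.

## 6 Related Work

We discuss three lines of work: fast atomic registers, quantified weak consistency, and voting by veto.

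*Fast and semifast atomic registers.* The closest work is that of Dutta et al. [4]. Several ingredients of BIR come from their algorithm: storing the previous value, forwarding the latest record in a reader's next request, and trading up-to-date replies against the number of clients that the replicas have seen. Huang et al. [7] show that the same threshold governs fast reads for multi-writer registers with two-round writes.

Semifast emulations [5] admit more readers by making some reads slow. Their restriction on slow reads does not limit mutually concurrent ones, which are the kind used in Theorem 4. Other emulations shorten reads through communication between replicas [6], which is outside our model.

Our results extend the threshold of [4] from $\varepsilon=0$ to positive violation rates. The new ingredients of the algorithm are the geometric levels, the flow condition (3.3), and the accounting of reads across writes.

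*Quantified weak consistency.* Aiyer et al. [1] introduced $k$-atomicity, which limits how old a returned value can be but not how often old values are returned. Probabilistically bounded staleness [3] predicts that frequency from latency distributions. Wei et al. [12] combine the two kinds of guarantee, and Ouyang et al. [11] carry the approach to multiple writers.

We keep the measure of [12], the proportion of reads that suffer an inversion, and bound it without a probability distribution.

*Voting by veto.* The proportional veto core is due to Moulin [10]. Ianovski and Kondratev [8] compute it by maximum flow and select from it by consumption.

Lemma 3 adapts their argument, with replicas as voters and concurrent reads as candidates. It is the reason why concurrent reads do not change the leading term, although the executions behind (5.1) use only sequential reads.

## 7 Conclusion and Future Work

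Both parts of almost strong consistency can be guaranteed in every execution with one-round-trip operations. For deterministic single-writer emulations and a fixed violation rate $0<\varepsilon<1$, the number of replicas required is $(1+o(1))f\ln R/\alpha$ as $R\to\infty$. Atomicity requires a number linear in $R$.

Three questions remain open. First, we have no upper bound matching Theorem 4. In particular, we do not know whether a small constant slow rate is attainable with $O(f\log R)$ replicas. Second, our lower bounds assume fast writes, and additional write round-trips may reduce the number of replicas. Third, BIR sends $O(R)$ counters per message, and it would be useful to know whether much shorter messages suffice.

## Appendix A: Calculation of the Number of Levels in Section 3.1

We prove Lemma 1. Put $\eta=2/(\varepsilon h)$, so that $\eta\le1/(2\sqrt\Lambda)\le1/2$.

We first show by induction that
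$$0\le hf\lambda_\ell\le2d_\ell.\tag{A.1}$$
This holds for $\ell=0$. If it holds for $\ell$, then $K_\ell\ge\max\{1,\gamma d_\ell\}$ and $f\lambda_\ell\le2K_\ell/(\gamma h)$. Using (3.2) and $1+1/\gamma=1/\varepsilon$, we obtain
$$d_{\ell+1}-d_\ell=K_\ell-f\lambda_\ell-\frac{2K_\ell}{h}\ \ge\ (1-\eta)K_\ell.\tag{A.2}$$
So $2d_\ell$ grows by at least $K_\ell$, while $hf\lambda_\ell$ grows by exactly $K_\ell$. This proves (A.1), and with it (A.2), for all $\ell$.

Since $K_\ell\ge1$, the sequence $d_\ell$ reaches $1/\gamma$ within $\lceil1/((1-\eta)\gamma)\rceil$ levels. Since $K_\ell\ge\gamma d_\ell$, each further level multiplies it by at least
$$1+(1-\eta)\gamma\ \ge\ (1+\gamma)^{1-\eta}=e^{(1-\eta)\alpha}.$$
The target is $(1-\varepsilon)R=\varepsilon R/\gamma$. It is therefore reached within $\lceil\ln(\varepsilon R)/((1-\eta)\alpha)\rceil$ further levels.

Now use $\varepsilon\le\alpha\le\gamma$ and $1/(1-\eta)\le1+2\eta\le1+1/\sqrt\Lambda$. These give
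$$L\ \le\ \frac{\Lambda}{(1-\eta)\alpha}+2\ \le\ \frac{\Lambda+\sqrt\Lambda}{\alpha}+2\ \le\ \frac{\ln(\varepsilon R)}{\alpha}+\frac{2\sqrt\Lambda}{\varepsilon}+2.$$
Finally, $h<4\sqrt\Lambda/\varepsilon+1$, so (3.1) implies $n>(h+L+2)f$. Hence $a_\ell\ge a_L>f$ for all $\ell\le L$. ∎
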